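# The value of the natural dual in infinite dimensional linear programming

Claude

*Autonomous unpublished manuscript*

The natural dual of a doubly infinite staircase linear program, with the upper limit of its partial sums as objective, can have a larger value than the primal. We determine this value for every feasible program with bounded variables and uniformly convergent cost. It is the supremum, over all infinite sets of dates, of the least cost of a primal solution that can be wound down on those dates with arbitrarily small error. This yields a necessary and sufficient condition for weak duality, and identifies the matrices for which weak duality holds whatever the other data. For totally unimodular programs with uniformly bounded data and summable costs, the dual value is determined by a countable family of finite linear programs. Without total unimodularity this fails: for one fixed matrix with seven variables per stage, weak duality is not a Borel property of the right-hand side. For production planning with backlogging, we find explicitly the problem that the dual solves.

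*Key words:* Infinite dimensional linear program, natural dual, weak duality, duality overlap, infinite horizon optimization.

## 1. Introduction

We study the staircase program

$$\text{(P)}\qquad \min\ \sum_{i=1}^\infty c_i'x_i$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\qquad 0\le x_i\le u_i\qquad(i=1,2,\dots),$$

together with its natural dual

$$\text{(D)}\qquad \sup\ \limsup_{N\to\infty}\ \sum_{i=1}^N(b_i'y_i-u_i'z_i)$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}-z_i\le c_i,\qquad y_i,z_i\ge0\qquad(i=1,2,\dots).$$

Here $c_i,u_i,x_i,z_i\in\mathbb R^{n_i}$ and $b_i,y_i\in\mathbb R^{m_i}$, and the term $A_{10}x_0$ is absent. Let $C^*$ and $B^*$ be the values of (P) and (D). Romeijn, Smith and Bean (1992) showed, under Assumptions A and B below, that $B^*\ge C^*$. They proved equality when the blocks $A_{i+1,i}$ are eventually nonnegative, and gave an example in which the inequality is strict. In such a case (D) does not compute the value of (P). We ask what it computes instead.

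The phenomenon was called duality overlap by Grinold and Hopkins (1973). Later work has concentrated on hypotheses under which the usual duality relations survive. Romeijn and Smith (1998) characterize strong duality under a regularity condition. Ghate (2015) restricts both programs to sequence spaces on which the relevant sums converge and can be interchanged, so that weak duality is built in. Rademacher, Toriello and Vielma (2016) treat packing and covering systems. We know of no earlier general formula for $B^*$ in the presence of overlap, and of no earlier necessary and sufficient condition for weak duality between (P) and (D).

Our answer is that (D) values the problem of a planner who must eventually close the operation and leave no debts. The planner may close it in instalments, but only on dates from an infinite set $S$ chosen by an adversary. Let $X_S$ be the set of solutions of (P) that such closing plans can approximate. We prove that

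$$B^*=\sup_S\ \min_{x\in X_S}\ \sum_{i=1}^\infty c_i'x_i. \tag{1}$$

Several ideas behind (1) have precedents. Approximately feasible solutions enter duality theory through the subvalue of Duffin (1956). Passing from an upper limit to convex combinations is familiar from the inequality of Simons (1972). In deterministic control with nonnegative costs, the largest solution of Bellman's equation is the optimal cost over terminating policies (Bertsekas, 2018). Debts that can be repaid in finite time appear in the equilibrium theory of Levine and Zame (1996).

We keep the two standing hypotheses of Romeijn, Smith and Bean, the second in an equivalent form.

**Assumption A.** The feasible region $X$ of (P) is nonempty.

**Assumption B.** $\Gamma=\sum_i|c_i|'u_i<\infty$, where absolute values are taken componentwise.

Section 2 defines the sets $X_S$, and Section 3 proves (1).

In Section 4 we characterize weak duality. We also show that a matrix guarantees it for all admissible $b,c,u$ exactly when only finitely many columns have both a positive entry in $A_{ii}$ and a negative entry in $A_{i+1,i}$.

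Section 5 asks whether $B^*$ can be recovered from finite dimensional programs, as $C^*$ can. For uniformly bounded data and summable costs, the answer is yes if the matrix is totally unimodular, and no in general.

In Section 6 we evaluate (1) for production planning with backlogging.

## 2. Mathematical preliminaries

All sequence spaces carry the product topology. The box $\prod_i[0,u_i]$ is compact, and $C(x)=\sum_ic_i'x_i$ is continuous on it, with $|C(x)|\le\Gamma$. We write $e$ for a vector of ones, $v^+$ for the positive part of $v$, and

$$(Ax)_i=A_{i,i-1}x_{i-1}+A_{ii}x_i,\qquad (A'y)_i=A_{ii}'y_i+A_{i+1,i}'y_{i+1}.$$

A minimum over the empty set is $+\infty$. In examples, an equation stands for two inequalities, so its multiplier is free in sign.

For given $y\ge0$, the choice $z_i=((A'y)_i-c_i)^+$ is feasible and maximizes every partial sum in (D). We therefore put

$$g_i(y_i,y_{i+1})=b_i'y_i-u_i'\big((A'y)_i-c_i\big)^+,\qquad B(y;N)=\sum_{i=1}^Ng_i(y_i,y_{i+1}),$$

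and $B(y)=\limsup_NB(y;N)$. Then $B^*=\sup_{y\ge0}B(y)$. *Weak duality* means $B^*\le C^*$.

Let $S$ be a nonempty set of positive integers. A *closing plan on $S$* is a pair $(x,\theta)$ such that

1. $1=\theta_1\ge\theta_2\ge\cdots$, and $\theta_i=0$ for all large $i$;
2. $\lambda_N=\theta_N-\theta_{N+1}$ vanishes for $N\notin S$;
3. $0\le x_i\le\theta_iu_i$ for all $i$.

Its *shortfall* at stage $i$ is

$$s_i(x,\theta)=e'\big(\theta_ib_i-(Ax)_i\big)^+.$$

The plan is *exact* if all shortfalls vanish. Given a sequence $\delta$ of positive numbers, it is *$\delta$-feasible* if $s_i\le\delta_i$ for all $i$.

Thus $\theta_i$ is the fraction of the operation still running at stage $i$, and requirements and capacities shrink in proportion. The fraction $\lambda_N$ closes after stage $N$ and hands its stocks and debts to the remainder. If $\lambda_N=1$, we say that the plan *stops at $N$*. An exact plan of this kind is a solution of the first $N$ stages of (P) with $A_{N+1,N}x_N\ge0$.

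A *calendar* is an infinite set $S$ of positive integers. Let $X(S,K,\delta)$ be the set of all $x$ that occur in a $\delta$-feasible closing plan on $S\cap[K,\infty)$, and define

$$X_S=\bigcap_{K,\delta}\operatorname{cl}X(S,K,\delta).$$

This set does not depend on $c$.

**Lemma 2.1.** *For every calendar $S$, the set $X_S$ is a compact convex subset of $X$, possibly empty, and*

$$\min_{x\in X_S}C(x)=\sup_{K,\delta}\ \inf_{x\in X(S,K,\delta)}C(x).$$

**Proof.** Shortfalls are convex in $(x,\theta)$, so the sets $\operatorname{cl}X(S,K,\delta)$ are compact convex subsets of the box. They shrink as $K$ increases and $\delta$ decreases, and so form a downward directed family. A plan on $S\cap[K,\infty)$ has $\theta_i=1$ for $i\le K$. Hence every point of $\operatorname{cl}X(S,K,\delta)$ satisfies the constraints of each stage $i\le K$ to within $\delta_i$, and $X_S\subseteq X$.

The inequality $\ge$ follows from the continuity of $C$. If the right side is a finite number $\beta$, the sets $\operatorname{cl}X(S,K,\delta)\cap\{C\le\beta\}$ are nonempty, compact and downward directed. They have a common point, which gives the reverse inequality. □

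The notation used most often is as follows.

- $X^*$: the set of optimal solutions of (P).
- $X_S$: the solutions of (P) that can be wound down on the calendar $S$.
- $B(y;N)$: the $N$th partial sum of the dual objective.
- $B^*_S=\sup_{y\ge0}\liminf_{N\to\infty,\,N\in S}B(y;N)$: the dual value along $S$.

## 3. The value of the dual

A small example shows why closing plans are relevant. Minimize $t$ subject to

$$t+f_1\ge1,\qquad -f_{i-1}+f_i\ge0\quad(i\ge2),$$

with all variables in $[0,1]$. A bill can be paid with cash $t$, or with a loan $f_1$ that is rolled over forever. Hence $C^*=0$. The multipliers $y_i=1$ nevertheless give $B(y)=1$. This is the cost to a planner who must eventually close, because a closing plan has $f_i=0$ for large $i$ and cannot borrow more than its total shortfall.

The general argument starts from a finite dimensional identity. For a nonempty finite set $F$ of dates and a sequence $R$ of nonnegative numbers, let

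$$W(F;R)=\min\Big\{C(x)+\sum_iR_is_i(x,\theta):\ (x,\theta)\text{ is a closing plan on }F\Big\}.$$

This is the value of an ordinary linear program.

**Lemma 3.1.** $\displaystyle W(F;R)=\max\Big\{\min_{N\in F}B(y;N):\ 0\le y_i\le R_ie\text{ for all }i\Big\}.$

**Proof.** Let $M=\max F$. For a closing plan on $F$, put

$$\Phi(x,\theta;y)=C(x)+\sum_{i=1}^{M+1}y_i'\big(\theta_ib_i-(Ax)_i\big)=\sum_{i=1}^M\Big(\theta_ib_i'y_i-x_i'\big((A'y)_i-c_i\big)\Big).$$

Maximizing the first expression over $0\le y_i\le R_ie$ gives $C(x)+\sum_iR_is_i$. Minimizing the second over $0\le x_i\le\theta_iu_i$ gives

$$\sum_{i=1}^M\theta_ig_i(y_i,y_{i+1})=\sum_{N\in F}\lambda_NB(y;N).$$

The vector $\lambda$ ranges over all probability vectors on $F$, so a further minimization over $\theta$ gives $\min_{N\in F}B(y;N)$. Finally, $\Phi$ is affine in each of $(x,\theta)$ and $(y_1,\dots,y_{M+1})$, and both range over nonempty polytopes. The minimax theorem completes the proof. □

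We can now prove our main result.

**Theorem 3.2.** *Under Assumptions A and B,*

$$B_S^*=\min_{x\in X_S}C(x)\quad\text{for every calendar }S,\qquad\text{and}\qquad B^*=\sup_S\ \min_{x\in X_S}C(x).$$

**Proof.** Let $y\ge0$, let $\beta<\liminf_{N\in S}B(y;N)$ be real, and let $\eta>0$. Choose $K$ such that $B(y;N)\ge\beta$ for all $N\in S\cap[K,\infty)$. Put $R_i=1+e'y_i$ and $\delta_i=\eta2^{-i}/R_i$. A $\delta$-feasible plan on $S\cap[K,\infty)$ is a plan on some finite subset $F$ of that set. By Lemma 3.1,

$$C(x)+\eta\ge C(x)+\sum_iR_is_i\ge W(F;R)\ge\beta.$$

Lemma 2.1 now gives $\min_{X_S}C\ge\beta-\eta$. Hence $\min_{X_S}C\ge B_S^*$.

Conversely, let $\beta<\min_{X_S}C$ be real. By Lemma 2.1 there are $K$ and $\delta$ such that every $\delta$-feasible plan on $S\cap[K,\infty)$ costs at least $\beta$. Put $R_i=(|\beta|+\Gamma)/\delta_i$. A plan that is not $\delta$-feasible has

$$C(x)+\sum_iR_is_i\ge-\Gamma+|\beta|+\Gamma\ge\beta.$$

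Therefore $W(F;R)\ge\beta$ for every nonempty finite $F\subseteq S\cap[K,\infty)$. By Lemma 3.1, the compact sets

$$\{y:\ 0\le y_i\le R_ie\text{ for all }i,\ \ B(y;N)\ge\beta\}\qquad(N\in S,\ N\ge K)$$

have the finite intersection property. A common point shows that $B_S^*\ge\beta$. This proves the first formula.

The upper limit of a sequence is the largest of its lower limits along subsequences. Hence $B^*=\sup_SB_S^*$, which is the second formula. □

Taking $S$ to be the set of all positive integers gives the value of (D) with $\liminf$ in place of $\limsup$. That version of the dual computes the minimum of $C$ over a single convex set. The next example shows that (D) itself need not do so.

**Example 3.3.** Let $q_2,q_3,\ldots\in[0,1]^n$. Stage 1 has a vector $\xi_1\in[0,1]^n$ with cost $c'\xi_1$. Each stage $N\ge2$ has costless variables $\xi_N\in[0,1]^n$ and $v_N,w_N\in[0,1]$, and the equations

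$$\xi_N-\xi_{N-1}+q_Nv_N=0,\qquad v_N+w_N=1,\qquad w_{N-1}=1,$$

the last only for $N\ge3$. In (P), every $v_N$ vanishes and $\xi_1$ is arbitrary.

There is an exact plan stopping at $N$, with $\xi_1=\dots=\xi_{N-1}=q_N$, $v_N=1$, $\xi_N=0$ and $w_N=0$. On the other hand, the multipliers $-c$, $c'q_N$ and $-c'q_{N-1}$ for the three equations satisfy the dual constraints with $z=0$, and give $B(y;N)=c'q_N$. Hence

$$B_S^*=\liminf_{N\in S}c'q_N,\qquad B^*=\limsup_Nc'q_N.$$

Suppose that $q_N$ alternates between the two unit vectors of $\mathbb R^2$. Then $B^*$ is the larger component of $c$, which is not a concave function of $c$. For $c=(1,2)'$, the primal value is 0, the $\liminf$ dual has value 1, and $B^*=2$.

**Remark.** In the example in Section 3 of Romeijn, Smith and Bean (1992), the dual value is reported as 2. It is in fact $+\infty$, which only strengthens their conclusion. In their notation, take $u_i=t2^{1-i}$ for odd $i$, take $v_i=r_i=t2^{1-i}$ for even $i$, and set all other dual variables to zero. This solution is feasible for every $t\ge0$ and has value $t/3$.

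## 4. Weak duality

Theorem 3.2 turns weak duality into a property of primal solutions alone.

**Theorem 4.1.** *Weak duality holds if and only if $X_S\cap X^*\ne\emptyset$ for every calendar $S$. It holds for every $c$ satisfying Assumption B if and only if $X_S=X$ for every calendar $S$.*

**Proof.** The first statement follows from Theorem 3.2, since $X_S\subseteq X$. It implies the sufficiency in the second statement.

Suppose that $x\in X\setminus X_S$. If $X_S$ is empty, then $B^*=+\infty$ for every $c$. Otherwise a continuous linear functional strictly separates $x$ from the compact convex set $X_S$. Such a functional involves finitely many coordinates, so it defines an admissible cost with $C^*\le C(x)<\min_{X_S}C\le B^*$. □

There is a simple local obstruction to weak duality. For $1\le K<N$, call the window $(K,N)$ *closable* if there are $x_K,\dots,x_N$ with

$$0\le x_i\le u_i\quad(K\le i\le N),\qquad (Ax)_i\ge b_i\quad(K<i\le N),\qquad A_{N+1,N}x_N\ge0. \tag{2}$$

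If $(K,N)$ is closable, so is $(K',N)$ for $K\le K'<N$. We call (P) *eventually closable* if there is a $K$ such that $(K,N)$ is closable for all $N>K$.

**Lemma 4.2.** *If* (P) *is not eventually closable, then $B^*=+\infty$.*

**Proof.** Let $B_0(y;N)$ denote $B(y;N)$ computed with $c=0$. It is positively homogeneous and superadditive in $y$, depends only on $y_1,\dots,y_{N+1}$, and differs from $B(y;N)$ by at most $\Gamma$.

If $(K,N)$ is not closable, Farkas' lemma gives a $y\ge0$, supported on stages $K+1,\dots,N+1$, such that

$$\sum_{i=K+1}^Ny_i'\big(b_i-(Ax)_i\big)-y_{N+1}'A_{N+1,N}x_N>0$$

for every $x$ in the box. The minimum of the left side over the box is $B_0(y;N)$, so $B_0(y;N)>0$.

Choose nonclosable windows $(K_j,N_j)$ with $K_{j+1}>N_j$, and corresponding vectors $y^j$. Their supports are disjoint. For $y=\sum_jt_jy^j$ with $t_j\ge0$,

$$B_0(y;N_j)\ge B_0\Big(\sum_{l<j}t_ly^l;N_j\Big)+t_jB_0(y^j;N_j).$$

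Choosing $t_1,t_2,\dots$ in turn, we can make the right side at least $j$ for every $j$. Then $B(y)=+\infty$. □

Call a variable of stage $i$ a *loan* if its column has a positive entry in $A_{ii}$ and a negative entry in $A_{i+1,i}$. Such a variable helps to meet a present requirement and adds to a future one. The next theorem replaces the nonnegativity hypothesis in Theorem 3.1 of Romeijn, Smith and Bean (1992) by the weakest possible condition on the matrix.

**Theorem 4.3.** *Fix the matrix $A$. Weak duality holds for all $b,c,u$ satisfying Assumptions A and B if and only if there are finitely many loans.*

**Proof.** Suppose that there are finitely many loans. Let $x\in X$, and let $N$ be a stage without loans. Truncate $x$ after stage $N$, and set to zero each variable of stage $N$ whose column has a negative entry in $A_{N+1,N}$. These columns are nonpositive in $A_{NN}$, so the constraints of stage $N$ still hold. Moreover, $A_{N+1,N}x_N\ge0$ after the change. We have obtained an exact plan that stops at $N$. Letting $N\to\infty$ along a calendar $S$ shows that $x\in X_S$, and Theorem 4.1 applies.

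Suppose instead that there are infinitely many loans. Choose one loan in each of infinitely many stages $N\ge2$, no two consecutive. Let $x^0$ equal 1 on the chosen variables and 0 elsewhere, and put $u=x^0$, $b=Ax^0$ and $c=0$. For a chosen stage $N$, the loan is the only variable in the window $(N-1,N)$ that can be nonzero. In (2), its positive entry forces it to equal 1, and its negative entry forces it to equal 0. By Lemma 4.2, $B^*=+\infty$. □

**Remark.** The zero upper bounds in this proof are inessential. The chosen windows involve disjoint sets of variables, and each remains nonclosable when its zero bounds are replaced by sufficiently small positive ones.

## 5. Finite dimensional approximation

The primal value is the limit of the values of its finite truncations. Formula (1), in contrast, involves uncountably many calendars. We now ask whether they can be avoided when the data are uniformly bounded.

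**Assumption C.** The dimensions $m_i,n_i$ and the absolute values of the entries of $A$, $b$ and $u$ are bounded uniformly in $i$.

In this section $R$ is a positive number, identified with a constant sequence. Put

$$B^*(R)=\sup\{B(y):\ 0\le y_i\le Re\text{ for all }i\}$$

and

$$W_k(R)=\limsup_{N_1\to\infty}\cdots\limsup_{N_k\to\infty}W(\{N_1,\dots,N_k\};R).$$

Thus $W_k(R)$ is the worst-case penalized cost of closing in $k$ widely separated instalments.

**Lemma 5.1.** *Under Assumption C, $B^*(R)=\lim_{k\to\infty}W_k(R)$.*

The proof is given in the Appendix. To apply the lemma to (D), we need to know that bounded multipliers suffice. We call $A$ totally unimodular if each of its finite square submatrices has determinant $0$ or $\pm1$. Network flow matrices are examples.

**Theorem 5.2.** *Suppose that Assumption C holds, that $A$ is totally unimodular, and that $\gamma=\sum_ie'|c_i|<\infty$. If* (P) *is eventually closable, then*

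$$B^*=\lim_{R\to\infty}\ \lim_{k\to\infty}W_k(R).$$

*Otherwise $B^*=+\infty$.*

**Proof.** The last statement is Lemma 4.2. Suppose that $(K,N)$ is closable for all $N>K$.

Fix $M>K$. Let $Y^M$ be the polyhedron of nonnegative vectors $(y_1,\dots,y_{M+1},z_1,\dots,z_M)$ that satisfy the first $M$ constraints of (D). It is pointed, and its constraint matrix is totally unimodular. By Cramer's rule, the coordinates of its vertices are at most $\gamma$, and its extreme rays are generated by 0–1 vectors.

Call a recession direction $(\tilde y,\tilde z)$ of $Y^M$ *late* if $\tilde y_1,\dots,\tilde y_{K+1}$ all vanish. We claim that a late direction satisfies

$$\sum_{i=1}^N(b_i'\tilde y_i-u_i'\tilde z_i)\le0\qquad(N\le M). \tag{3}$$

For $N\le K$ this is clear. For $N>K$, take $x$ as in (2). The left side of (3) is at most

$$\sum_{i=K+1}^N\big(\tilde y_i'(Ax)_i-x_i'\tilde z_i\big)+\tilde y_{N+1}'A_{N+1,N}x_N=\sum_{i=K+1}^Nx_i'\big((A'\tilde y)_i-\tilde z_i\big)\le0.$$

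Now let $y\ge0$, put $z=(A'y-c)^+$, and let $\rho=\sum_{i\le K+1}e'y_i$. Write the truncation of $(y,z)$ as a convex combination of vertices of $Y^M$ plus a nonnegative combination of 0–1 directions, and delete the late directions. By (3), none of the first $M$ partial sums decreases.

Each remaining direction has a 1 among the $y$-coordinates of the first $K+1$ stages. Since all the vectors involved are nonnegative, the coefficients of these directions total at most $\rho$. We obtain a vector $y^M$ with entries in $[0,\gamma+\rho]$ such that $B(y^M;N)\ge B(y;N)$ for $N\le M$.

Extend $y^M$ by zeros, and let $\hat y$ be an accumulation point as $M\to\infty$. Then $B(\hat y;N)\ge B(y;N)$ for all $N$. Hence $B(y)\le B^*(R)$ whenever $R\ge\gamma+\rho$. It follows that $B^*=\lim_RB^*(R)$, and Lemma 5.1 finishes the proof. □

Without total unimodularity there is no formula of this kind. Recall that a coanalytic subset of a Polish space is *complete* if every coanalytic subset of Baire space is its preimage under a continuous map. Such a set is not Borel. We use the classical fact that the trees of finite sequences of natural numbers with no infinite branch form a complete coanalytic set (Kechris, 1995, Theorem 27.1).

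**Theorem 5.3.** *There are a matrix $A$, with $n_i=7$, $m_i\le8$ and rational entries in $[-1,1]$, and a continuous map $\varepsilon\mapsto b(\varepsilon)$ on $\{0,1\}^{\mathbb N}$, with the following properties. With $c=0$ and $u_i=e$, each of the resulting programs satisfies Assumptions A, B and C. The set of $\varepsilon$ for which weak duality holds is complete coanalytic.*

**Proof.** List the finite binary strings, without repetition, as $\sigma_1,\sigma_2,\dots$, and order them by the prefix relation. If $\sigma_N$ has length $l_N$, put

$$a_N=\sum_{k=1}^{l_N}\sigma_N(k)5^{-k},\qquad M_N=3\cdot5^{l_N},\qquad q_N(t)=(1-ta_N,\ t)'.$$

Let $Q_N$ be the $2\times2$ matrix with columns $q_N(M_N)$ and $q_N(-M_N)$. Let $L_N$ be the largest absolute value of an entry of $Q_1,\dots,Q_N$.

Stage $N$ has variables $v_N\in[0,1]^2$ and $w_N\in[0,1]$, and two vectors in $[0,L_N]^2$ whose difference we call $\xi_N$. Its equations are

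$$\xi_N-\xi_{N-1}-Q_Nv_N=0,\qquad w_N+e'v_N=\varepsilon_N,\qquad w_{N-1}=\varepsilon_{N-1}. \tag{4}$$

Here $\xi_0=0$, and the last equation is omitted for $N=1$. The point $\xi=0$, $v=0$, $w=\varepsilon$ is feasible, so $C^*=0$. Measuring the two vectors in units of $L_N$ and dividing the first equation by $L_N$ gives the stated bounds on the data. This scaling does not change $B^*$, so we work with (4).

Let $G=\{\sigma_N:\varepsilon_N=1\}$. We show that weak duality holds if and only if $G$ contains no infinite chain.

Suppose first that $G$ contains an infinite chain, and let $\tau$ be the limit of $a_N$ along it. Put $p=(1,\tau)'$, and let $\mu_N$ be the smaller entry of $Q_N'p$. For $\sigma_N$ in the chain we have $0\le\tau-a_N\le5^{-l_N}/4$, and so

$$\mu_N=1-M_N|\tau-a_N|\ge\tfrac14.$$

Give the three equations (4) the multipliers $p$, $\mu_N$ and $-\mu_{N-1}$. Then $A'y\le0$ and $B(y;N)=\varepsilon_N\mu_N$. Hence $B(y)\ge\frac14$, and weak duality fails.

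Suppose next that $G$ contains no infinite chain. By Lemma 2.1 and Theorem 3.2, it suffices to find an exact closing plan on every calendar $S$, since each tail of a calendar is again a calendar. If $\varepsilon_N=0$ for some $N\in S$, the feasible point above, truncated after stage $N$, is such a plan.

Otherwise $S$ contains $N<N'$ such that $\sigma_N$ and $\sigma_{N'}$ are incomparable members of $G$. They first differ at some position $k\le\min(l_N,l_{N'})$, so $|a_N-a_{N'}|\ge\frac34 5^{-k}$. The number $t=2/(a_N-a_{N'})$ therefore satisfies

$$|t|\le\min(M_N,M_{N'}),\qquad q_N(t)+q_{N'}(-t)=0.$$

Put $\lambda_N=\lambda_{N'}=\frac12$. Choose $v_N,v_{N'}\ge0$, each with coordinate sum $\frac12$, such that

$$Q_Nv_N=\tfrac12q_N(t),\qquad Q_{N'}v_{N'}=\tfrac12q_{N'}(-t).$$

Let all other $v_i$ vanish, and put $w_i=\theta_{i+1}\varepsilon_i$. Put $\xi_i=\frac12q_N(t)$ for $N\le i<N'$ and $\xi_i=0$ otherwise, and split $\xi_i$ into its positive and negative parts. The equations (4) of each stage $i$ then hold with their right sides multiplied by $\theta_i$. The bounds hold because $\theta_i\ge\frac12$ for $i\le N'$. This is an exact plan on $S$.

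Finally, the condition that $G$ contain no infinite chain is coanalytic. Encode a sequence $(k_1,\dots,k_r)$ of natural numbers by the string $0^{k_1}1\cdots0^{k_r}1$. This encoding preserves and reflects the prefix order. It therefore maps trees continuously to sets $G$, and a tree has an infinite branch exactly when its image contains an infinite chain. Completeness follows. □

**Remarks.** (a) Any quantity computed from finitely many stages of (4) is a continuous function of $\varepsilon$. Countably many limits, suprema and infima of such quantities give only Borel functions. No formula built in this way can give $B^*$, or decide weak duality, for all programs satisfying Assumption C.

(b) Instalments cannot be dispensed with. If $G$ is an infinite antichain, weak duality holds, although no exact plan stops at any single date $N$ with $\varepsilon_N=1$.

## 6. An application to production planning with backlogging

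We add backlogging to the production model of Romeijn, Smith and Bean (1992):

$$\text{(Q)}\qquad\min\ \sum_{i=1}^\infty\alpha^{i-1}(k_iP_i+h_iI_i+\pi_iJ_i)$$

subject to

$$I_{i-1}-J_{i-1}+P_i-I_i+J_i\ge d_i\qquad(i=1,2,\dots),$$

$$0\le P_i\le\bar P_i,\qquad0\le I_i\le\bar I_i,\qquad0\le J_i\le\bar J_i\qquad(i=1,2,\dots).$$

Here $P_i$ is production, $I_i$ is inventory, $J_i$ is backlog, $d_i$ is demand, and $I_0=J_0=0$. We require only Assumptions A and B. Every $J_i$ is a loan, so the matrix alone does not guarantee weak duality.

Let $Z_i=I_i-J_i$ be the net stock, and let

$$E_N=\sum_{i=1}^N(\bar P_i-d_i)$$

be the cumulative spare capacity. For a feasible solution, $E_K-Z_K$ is the total capacity left idle or output discarded through period $K$. The relevant condition on the data is that storage can eventually cover every run of excess demand:

$$\text{there is a }K_0\text{ such that }\ \bar I_K+E_N-E_K\ge0\ \text{ whenever }N>K\ge K_0. \tag{5}$$

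**Lemma 6.1.** *If* (5) *holds, then for every calendar $S$,*

$$X_S=\Big\{x\in X:\ E_K-Z_K\le\limsup_{N\in S}E_N\ \text{ for all }K\Big\}.$$

**Proof.** A $\delta$-feasible plan on $S\cap[L,\infty)$ satisfies

$$Z_i-Z_{i-1}\le\theta_i(E_i-E_{i-1})+\delta_i.$$

For $K\le L$, sum over $i>K$, and use the fact that $Z_i=0$ for large $i$. This gives

$$E_K-Z_K\le\sum_N\lambda_NE_N+\sum_i\delta_i\le\sup_{N\in S,\,N\ge L}E_N+\sum_i\delta_i. \tag{6}$$

The outer inequality passes to the closure of $X(S,L,\delta)$. Since $L$ and $\delta$ are arbitrary, the inclusion $\subseteq$ follows.

Conversely, let $x$ belong to the set on the right. Fix $L$, $\delta$ and $K\ge K_0$. Follow $x$ through period $K$. Afterwards produce at full capacity and hold the net stock $\hat Z_i$ defined by

$$\hat Z_K=Z_K+\delta_{K+1},\qquad\hat Z_i=\min(\bar I_i,\ \hat Z_{i-1}+E_i-E_{i-1})\quad(i>K).$$

By induction, $-\bar J_i\le Z_i\le\hat Z_i\le\bar I_i$ for $i>K$. The positive and negative parts of $\hat Z_i$ are therefore admissible as inventory and backlog. The only possible shortfall is in period $K+1$, and it is at most $\delta_{K+1}$. Moreover,

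$$\hat Z_N=\min\Big(Z_K+\delta_{K+1}+E_N-E_K,\ \min_{K<j\le N}(\bar I_j+E_N-E_j)\Big).$$

The second term is nonnegative by (5), and the first is positive for infinitely many $N\in S$. Stopping at such an $N\ge L$ gives a point of $X(S,L,\delta)$ that agrees with $x$ through period $K$. Letting $K\to\infty$ shows that $x\in\operatorname{cl}X(S,L,\delta)$. □

**Theorem 6.2.** *Let* (Q) *satisfy Assumptions A and B. If* (5) *fails, then $B^*=+\infty$. If* (5) *holds, then*

$$B^*=\min\Big\{C(x):\ x\in X,\ \ \sup_K(E_K-Z_K)\le\liminf_{N\to\infty}E_N\Big\}.$$

**Proof.** In a closable window $(K,N)$ we have $0\le Z_N\le\bar I_K+E_N-E_K$. Hence, if (5) fails, (Q) is not eventually closable and Lemma 4.2 applies.

If (5) holds, Lemma 6.1 shows that every $X_S$ contains the displayed set. Equality holds when $E_N$ tends to its lower limit along $S$. Theorem 3.2 gives the result. □

Under (5), the dual thus imposes one constraint that is absent from the primal: a budget on total idle capacity and waste. If $\bar P_i\ge d_i$ for all large $i$ and $E_N\to\infty$, the budget is infinite, and weak duality holds whatever the backlog limits. If (5) holds and $E_N$ has a finite limit, then, because $E_K-Z_K$ is nondecreasing, the constraint reads $\lim_KZ_K\ge0$. Any net backlog must be cleared in the limit.

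This model also shows why shortfalls must be allowed in the definition of $X_S$. Take $\bar P_i=\bar J_i=1$, $d_1=\frac32$, and $d_i=1-2^{-i}$ for $i\ge2$, so that $E_N=-2^{-N}$. The calculation (6), with $K=0$ and no shortfall, shows that there is no exact closing plan. Yet full production with $Z_N=E_N$ meets the budget, so $B^*$ is finite.

## 7. Conclusions

Under Assumptions A and B, the natural dual computes the cost of winding the primal down on the least favourable calendar. Weak duality holds exactly when this obligation costs nothing. With uniformly bounded data and summable costs, finite linear programs determine the dual value for totally unimodular matrices. For general matrices, even weak duality has no Borel description.

We have not addressed attainment of $B^*$. Nor have we determined the value of the dual restricted to solutions whose objective series converges; that value lies between $C^*$ and the value of the $\liminf$ dual. Finally, the blocks $A_{i+1,i}$ in Theorem 5.3 have rank three, and we do not know whether weak duality is a Borel property when they have rank at most two.

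## Appendix

The compactness step below is a metric counterpart of the bound that Kupferman and Vardi (2001) give for ranks in run graphs of Büchi automata.

**Lemma 5.1.** *Under Assumption C, $B^*(R)=\lim_{k\to\infty}W_k(R)$.*

**Proof.** All multipliers in this proof have entries in $[0,R]$. If $B(y)>\beta$, then $B(y;N)>\beta$ for infinitely many $N$. Choosing $N_1,\dots,N_k$ among these dates and using Lemma 3.1, we get

$$W_k(R)\ge B^*(R)\ge B(0)\ge-\Gamma. \tag{7}$$

*A recursion.* For $K\ge0$, let $\Omega_K=[0,R]^{m_{K+1}}$. By Assumption C, there is a $\Lambda$ such that every $g_i$ is $\Lambda$-Lipschitz in its first argument. Let $\mathcal L_K$ consist of the $\Lambda$-Lipschitz functions on $\Omega_K$ and the two constants $\pm\infty$. This class is closed under pointwise upper limits. For $K<N$, define $T_{KN}:\mathcal L_N\to\mathcal L_K$ by

$$(T_{KN}\psi)(\omega)=\max\Big\{\sum_{i=K+1}^Ng_i(y_i,y_{i+1})+\psi(y_{N+1}):\ y_{K+1}=\omega\Big\}.$$

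The operator $T_{KN}$ is monotone and commutes with the addition of constants. It is therefore nonexpansive in the supremum norm on finite functions. It also satisfies

$$T_{KN}\big(\limsup_n\psi_n\big)=\limsup_nT_{KN}\psi_n\qquad(\psi_n\in\mathcal L_N). \tag{8}$$

The inequality $\le$ in (8) is immediate. For $\ge$, fix $\omega$, pass to a subsequence that realizes the right side and along which the maximizers converge, and use the common Lipschitz constant. The same argument shows that maximization over $\Omega_0$ commutes with upper limits in $\mathcal L_0$.

For $K<N_1<\dots<N_k$, put

$$V_K^{N_1,\dots,N_k}(\omega)=\max_{y:\ y_{K+1}=\omega}\ \min_{1\le j\le k}\ \sum_{i=K+1}^{N_j}g_i(y_i,y_{i+1}).$$

This function belongs to $\mathcal L_K$. For $K<N<N_1$, splitting the maximization at $y_{N+1}$ gives

$$V_K^{N_1,\dots,N_k}=T_{KN}V_N^{N_1,\dots,N_k},\qquad V_K^{N,N_1,\dots,N_k}=T_{KN}\min\big(0,V_N^{N_1,\dots,N_k}\big).$$

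Let $U_K^k=\limsup_{N_1}\cdots\limsup_{N_k}V_K^{N_1,\dots,N_k}$. By (8) and Lemma 3.1,

$$U_K^k=T_{KN}U_N^k,\qquad U_K^{k+1}=\limsup_{N\to\infty}T_{KN}\min(0,U_N^k),\qquad W_k(R)=\max_{\Omega_0}U_0^k. \tag{9}$$

In particular, $U_K^{k+1}\le U_K^k$.

If $W_1(R)=+\infty$, then (9) shows that $U_K^1\equiv+\infty$ for every $K$. Any initial segment $y_1,\dots,y_{K+1}$ can then be extended so that some later partial sum is as large as we please. Repeating this gives $B^*(R)=+\infty$, and the lemma follows from (7). Assume from now on that $W_1(R)<\infty$. By (7) and (9), every $U_K^k$ is finite.

*Uniform convergence.* The differences $U_N^1-U_N^k$ are nonnegative and $2\Lambda$-Lipschitz. By (7) and (9),

$$\min_{\Omega_N}(U_N^1-U_N^k)\le W_1(R)-W_k(R)\le W_1(R)+\Gamma.$$

There are only finitely many different cubes $\Omega_N$, so these differences are bounded uniformly in $N$ and $k$. By the Arzelà–Ascoli theorem, for each $\eta>0$ there is a $J$, independent of $N$, such that among any $J$ of the functions $U_N^1,U_N^2,\dots$ two are within $\eta$ of each other in the supremum norm.

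We claim that $U_N^k$ converges as $k\to\infty$, uniformly in $N$ and $\omega$. If not, there are $\eta>0$, indices $k_1<l_1<k_2<l_2<\cdots$ and stages $N_j$ with

$$\|U_{N_j}^{k_j}-U_{N_j}^{l_j}\|>\eta.$$

By (9) and nonexpansiveness, $\|U_N^k-U_N^l\|$ is nondecreasing in $N$. The first $J$ of these inequalities therefore all hold at $N=\max(N_1,\dots,N_J)$. Since $U_N^k$ decreases in $k$, the functions $U_N^{k_1},\dots,U_N^{k_J}$ are pairwise more than $\eta$ apart. This contradicts the choice of $J$ and proves the claim.

Write $U_N=\lim_kU_N^k$ and $W_\infty=\lim_kW_k(R)$. Uniform convergence allows us to pass to the limit in (9):

$$U_K=\limsup_{N\to\infty}T_{KN}\min(0,U_N),\qquad\max_{\Omega_0}U_0=W_\infty. \tag{10}$$

*Construction of a dual solution.* Let $\eta>0$, put $K_0=0$, and let $y_1$ maximize $U_0$. Suppose that $K_j$ and $y_1,\dots,y_{K_j+1}$ have been chosen. Write $\beta_j=B(y;K_j)$, with $\beta_0=0$, and $r_j=U_{K_j}(y_{K_j+1})$. By (10), we can choose $K_{j+1}>K_j$ and extend $y$ through stage $K_{j+1}+1$ so that

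$$\beta_{j+1}+\min(0,r_{j+1})\ge\beta_j+r_j-\eta2^{-j-1}.$$

Since $\beta_0+r_0=W_\infty$, induction gives $\beta_j+\min(0,r_j)\ge W_\infty-\eta(1-2^{-j})$ for all $j\ge1$. Thus $B(y;K_j)\ge W_\infty-\eta$ for all $j\ge1$, and $B(y)\ge W_\infty-\eta$. Together with (7), this proves the lemma. □
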